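# Global Convergence of Iterated Spectral Estimators from an Information Geometry Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Luce spectral ranking (Maystre and Grossglauser, 2015) fits Bradley–Terry and Plackett–Luce models. The iterative eigenvector method for umbrella sampling (Thiede et al., 2016) estimates free energies. Both algorithms repeatedly build a Markov chain from the current estimate and read the next estimate from its stationary distribution. Their fixed point is the maximum likelihood estimate and they reach it quickly in practice, but to our knowledge their convergence has not been proved. In this paper, we interpret one iteration of either algorithm as pseudo-Gibbs sampling in a two-node dependency network. This interpretation shows that the change in log-likelihood equals a Kullback–Leibler divergence. We deduce that both algorithms converge linearly from every starting point, on every dataset for which their chains are irreducible. Their asymptotic convergence factor is at most the square root of that of the classical MM algorithm, and this bound is attained. When the data nearly fit the model, we obtain a much faster rate that involves no spectral gap.

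## 1. Introduction

This paper aims to settle whether two iterated spectral algorithms for maximum likelihood estimation always converge. The algorithms come from different fields.

**Ranking.** Given choices among $n$ items, we estimate the strength of each item. Spectral methods use the stationary distribution of a chain that moves from losers to winners (Negahban et al., 2017). *Iterative Luce spectral ranking* (I-LSR; Maystre and Grossglauser, 2015) reweights the chain with the current estimate and repeats.

**Free energy estimation.** Given samples from $n$ unnormalized densities, we estimate the ratios of their normalizing constants. The standard estimator is that of Vardi (1985), also called MBAR (Shirts and Chodera, 2008). The *iterative eigenvector method for umbrella sampling* (I-EMUS; Thiede et al., 2016) computes it through a sequence of stationary distributions.

Both problems can also be solved by the minorization–maximization (MM) algorithm (Zermelo, 1929; Hunter, 2004), which is a form of Sinkhorn's algorithm. Its linear convergence is well understood (Vojnovic et al., 2020; Qu et al., 2023), and it is slow when the data are poorly connected. Its analysis starts from the fact that each step maximizes a lower bound on the likelihood. A spectral step is instead defined by a nonsymmetric linear system. It can move arbitrarily far, and it has no step size control.

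Maystre and Grossglauser (2015) identified the fixed point of I-LSR. Their convergence theorem concerns a different process, a chain whose rates are refreshed as it runs. Thiede et al. (2016) proved that each iterate of I-EMUS is statistically consistent and observed rapid convergence numerically. Fan et al. (2023) showed that two spectral steps are asymptotically efficient under the ranking model. These results do not determine what the iterations do on a given dataset. The closest results of that kind are one-dimensional. For $n=2$, both algorithms reduce to iterative bridge sampling, whose convergence was proved by Meng and Wong (1996). Newman (2023) proved convergence of a related update of one item at a time for pairwise comparisons. We know of no convergence proof for I-LSR or I-EMUS when $n\ge3$.

Our tool comes from graphical models. Takabatake and Akaho (2021) studied *pseudo-Gibbs sampling* (Heckerman et al., 2000), which is Gibbs sampling with conditional tables that need not belong to one joint distribution. They viewed it as iterated m-projection. Using stationarity, they showed that the conditionals of the stationary distribution fit any target at least as well, on average, as the original tables. We apply this idea to a network with one table from the data and one from the current model. It has the following consequences.

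- Both algorithms increase the likelihood and converge globally at an explicit linear rate (Theorems 2 and 3).
- Their asymptotic rate satisfies a sharp comparison with that of MM (Theorem 4).
- For data that nearly fit the model, their speed is controlled by the lack of fit (Theorem 5).

Section 2 puts the two algorithms in a common form, and Section 3 describes the geometry of one iteration. Section 4 proves convergence, and Section 5 treats data that nearly fit the model. Section 6 extends convergence to updates of arbitrary subsets of items. Section 7 compares the algorithms with MM on three designs, and Section 8 concludes. Proofs are collected in the Appendix.

## 2. Iterated Spectral Estimators

Capital letters denote random variables, $\langle f\rangle_p$ denotes an expectation, and $KL(p\|q)=\langle\ln(p/q)\rangle_p$. Parameter vectors are taken modulo constant vectors, with the norm
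$$\|u\|=\max_i u_i-\min_i u_i .$$

### 2.1 Model and Likelihood

An observation consists of a *context* $S$ and a *label* $Y\in\{1,\dots,n\}$, where $n\ge2$. Let $\tilde p(S,Y)$ be the empirical distribution of finitely many observations. We consider only contexts with $\tilde p(s)>0$. Known weights $a(s,i)\ge0$ are given, and $a(s,i)>0$ whenever $\tilde p(s,i)>0$. The model is
$$p_\beta(i|s)=\frac{a(s,i)e^{\beta_i}}{Z_s(\beta)},\qquad Z_s(\beta)=\sum_j a(s,j)e^{\beta_j},\qquad p_\beta(s,i)=\tilde p(s)p_\beta(i|s).$$
We write $w_i=\tilde p(Y=i)$ and $m_i(\beta)=p_\beta(Y=i)$ for the observed and predicted label frequencies. The log-likelihood $L(\beta)=\langle\ln p_\beta(Y|S)\rangle_{\tilde p}$ is concave, with gradient $w-m(\beta)$.

Define
$$q_{ji}(\beta)=\sum_s\frac{\tilde p(s,i)\,a(s,j)}{Z_s(\beta)}.$$
The directed graph with an edge $j\to i$ whenever $q_{ji}>0$ does not depend on $\beta$. **We assume that this graph is strongly connected.** This is exactly the condition for the chains below to be irreducible. It is also the classical condition for a unique maximizer $\hat\beta$ of $L$ (Ford, 1957; Vardi, 1985; Hunter, 2004). It implies that $w$ and $m(\beta)$ are positive.

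Let $G(\beta)=L(\hat\beta)-L(\beta)$, and let $H$ be the Hessian of $G$ at $\hat\beta$:
$$u^\top Hu=\sum_s\tilde p(s)\,\mathrm{Var}_{p_{\hat\beta}(\cdot|s)}(u).$$
Put $W=\mathrm{diag}(w)$, $w_{\min}=\min_iw_i$ and
$$\lambda=\min_{u\text{ nonconstant}}\frac{u^\top Hu}{\mathrm{Var}_w(u)}.$$
Connectivity gives $\lambda>0$. Since $m(\hat\beta)=w$, the law of total variance gives $\lambda\le1$.

The MM step is $\beta\mapsto\beta+\ln(w/m(\beta))$. Its Jacobian at $\hat\beta$ is $I-W^{-1}H$, so its asymptotic convergence factor is $1-\lambda$.

### 2.2 Iterative Luce Spectral Ranking

Here $s$ is a set of alternatives, $a(s,\cdot)$ is its indicator, and $Y$ is the chosen item. A Plackett–Luce ranking is entered as a sequence of such choices. Our results allow general weights $a$.

> **Algorithm 1** (one iteration of I-LSR)
> 1. Find $\gamma>0$ such that $\sum_j\gamma_jq_{ji}(\beta)=\gamma_i\sum_jq_{ij}(\beta)$ for all $i$.
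> 2. Return $\beta'=\ln\gamma$.

### 2.3 Iterative EMUS

Here $N_i$ points are drawn from a density $\psi_i/z_i$ with unknown $z_i$. The context is a sampled point, the label is the index of its density, $a(s,i)=\psi_i(s)$, and $e^{\beta_i}=N_i/z_i$. Then $L$ is the reverse logistic regression objective of Geyer (1994), whose maximizer is the MBAR estimate. Given the current $z$, I-EMUS solves
$$z'_j=\sum_i\frac{z'_i}{z_i}\sum_{s\text{ drawn from }i}\frac{\psi_j(s)}{\sum_kN_k\psi_k(s)/z_k}$$
for $z'$. The substitution $\pi_i\propto w_iz'_i/z_i$ gives the following form.

> **Algorithm 2** (one iteration of I-EMUS)
> 1. Find the stationary distribution $\pi$ of $K_{ij}=\sum_s\tilde p(s|i)\,p_\beta(j|s)$.
> 2. Return $\beta'=\beta-\ln(\pi/w)$.

We write $\Phi$ for either map $\beta\mapsto\beta'$, and we put $\beta^{t+1}=\Phi(\beta^t)$ and $G_t=G(\beta^t)$.

## 3. Information Geometry of One Iteration

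Consider a dependency network with two nodes $S,Y$ and tables $\eta(S|Y)$, $\theta(Y|S)$. For a table $\theta$, let $E(\theta)$ be the manifold of joint distributions having that conditional. Resampling a node m-projects the current distribution onto the manifold of its table. For any distribution $p$, Takabatake and Akaho (2021) proved
$$\sum_ic_i\,KL(p\|E_i(\pi))\le\sum_ic_i\,KL(p\|E(\theta_i)).\tag{1}$$
Here node $i$ has table $\theta_i$ and is resampled with probability $c_i$. The distribution $\pi$ is stationary, $E_i(\pi)$ is the manifold of its $i$-th full conditional, and the divergence to a manifold is the minimum over it.

We need a counterpart of Eq. (1) for alternating updates. Let $\pi(Y)$ be stationary for the chain that draws $S$ from $\eta$ and then $Y$ from $\theta$. The two m-projections exchange the distributions
$$\pi_1(S,Y)=\pi(Y)\eta(S|Y),\qquad\pi_2(S,Y)=\pi_1(S)\theta(Y|S).$$
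These distributions have the same marginals, a known feature of two-variable pseudo-Gibbs sampling (Kuo and Wang, 2019). This turns the bound into an equality.

**Theorem 1.** *If $\pi(Y)$ and $\pi_1(S)$ are positive, then*
$$\pi_1(Y|S)\,\pi_2(S|Y)=\theta(Y|S)\,\eta(S|Y).\tag{2}$$
*Hence, for every distribution $p$,*
$$KL\big(p\|E(\pi_1(Y|S))\big)+KL\big(p\|E(\pi_2(S|Y))\big)=KL(p\|E(\theta))+KL(p\|E(\eta)).$$

There are two ways to take one table from the data and the other from the model. They give the two algorithms.

| | $\theta(Y\mid S)$ | $\eta(S\mid Y)$ | Update |
|---|---|---|---|
| I-LSR | $\tilde p(Y\mid S)$ | $p_\beta(S\mid Y)$ | $\beta'=\beta+\ln(\pi/m(\beta))$ |
| I-EMUS | $p_\beta(Y\mid S)$ | $\tilde p(S\mid Y)$ | $\beta'=\beta-\ln(\pi/w)$ |

The second row is Algorithm 2. In the first row, the chain moves from $j$ to $i$ with probability $e^{\beta_j}q_{ji}/m_j$. Since $\sum_jq_{ij}=m_ie^{-\beta_i}$, stationarity of $\pi$ is the equation of Algorithm 1 for $\gamma_i=e^{\beta_i}\pi_i/m_i$. In both rows $\pi=w$ when $\beta=\hat\beta$, so $\Phi(\hat\beta)=\hat\beta$.

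In each row, one of the two manifolds contains $\tilde p$. The whole error therefore lies in the model's table, and Theorem 1 bounds the error of the next model in terms of it. The precise statement is as follows.

**Theorem 2.** *Let $\beta'=\Phi(\beta)$. For either algorithm, the function*
$$\nu(s,i)=\tilde p(s,i)\frac{p_\beta(i|s)}{p_{\beta'}(i|s)}\tag{3}$$
*is a probability distribution on the support of $\tilde p$, and*
$$L(\beta')-L(\beta)=KL(\tilde p\|\nu)\ \ge\ \begin{cases}KL(w\|m(\beta))&\text{for I-LSR},\\ KL(m(\beta')\|w)&\text{for I-EMUS}.\end{cases}$$

Thus the gain of I-LSR controls the residual before the step, and the gain of I-EMUS controls the residual after it.

## 4. Convergence to the Maximum Likelihood Estimate

### 4.1 Global Convergence

The next theorem is our main result. It makes no assumption on how the data were generated.

**Theorem 3.** *For either algorithm and every $\beta^0$, the iterates converge to $\hat\beta$. For all $t\ge0$,*
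$$G_{t+1}\le\frac{G_t}{1+\alpha_t},\qquad\alpha_t=\frac{\lambda}{20+24\,G_t/(\lambda w_{\min})}\ \ge\ \alpha_0>0.$$
*In particular, for $0<\varepsilon<1$, we have $G_t\le\varepsilon$ whenever*
$$t\ge\left\lceil\frac{47\,G_0}{\lambda^2w_{\min}}\right\rceil+\left\lceil\frac{47}{\lambda}\ln\frac1\varepsilon\right\rceil.$$

To pass from Theorem 2 to this rate, we use a curvature estimate of the type introduced for logistic regression by Bach (2010). Chizat et al. (2024) use related estimates for Sinkhorn's algorithm.

### 4.2 Asymptotic Rate

**Theorem 4.** *The Jacobians of I-LSR and I-EMUS at $\hat\beta$ have the same spectral radius $\rho$. From every starting point,*
$$\limsup_{t\to\infty}\|\beta^t-\hat\beta\|^{1/t}\le\rho\le\sqrt{1-\lambda}.$$

Asymptotically, two spectral iterations therefore contract at least as much as one MM iteration, on every dataset. Section 7 gives data with $\rho=\sqrt{1-\lambda}$ for each $n\ge3$.

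## 5. Data That Nearly Fit the Model

If the empirical table equals $p_b(Y|S)$ for some $b$, then both chains are reversible for every $\beta$, and one iteration returns $b$. This behavior is stable under perturbation of the data.

**Theorem 5.** *The following statements hold for either algorithm.*

*(a) Suppose that, for some $b$ and all $s,i,j$ with $a(s,i)a(s,j)>0$, the frequencies $\tilde p(i|s),\tilde p(j|s)$ are positive and*
$$\left|\ln\frac{\tilde p(i|s)}{\tilde p(j|s)}-\ln\frac{p_b(i|s)}{p_b(j|s)}\right|\le\varepsilon.$$
*Then, for every $\beta^0$ and every $t\ge1$,*
$$\|\beta^t-\hat\beta\|\le2n\varepsilon\,(2n^2\varepsilon)^{t-1}.$$

*(b) Fix $n$ and $\beta^0$. Take $N$ independent observations whose average law is a fixed $P$ with $P(Y|S)=p_b(Y|S)$. Suppose that the pairs $\{i,j\}$ with $P(a(S,i)a(S,j)>0)>0$ form a connected graph. Then, for each fixed $t\ge1$,*
$$\|\beta^t-\hat\beta\|=O_P(N^{-t/2})\qquad(N\to\infty).$$

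The bound in (a) does not depend on $\lambda$, on the range of the strengths, on how often each context occurs, or on the starting point. Part (b) allows continuous contexts. It includes umbrella sampling with independent samples and fixed proportions $N_i/N$.

## 6. Clamped Iterations

For large $n$, one may prefer to update a nonempty subset $U$ of the items and clamp the others. Let
$$F_{ij}(\beta)=\sum_s\tilde p(s,i)p_\beta(j|s)=e^{\beta_j}q_{ji}(\beta).$$
This matrix has row sums $w$ and column sums $m(\beta)$. The *clamped step* sets $\beta'=\beta+\ln r$, where
$$(Fr)_i=m_ir_i\quad(i\in U),\qquad r_i=1\quad(i\notin U).\tag{4}$$
If $U$ contains every item, this is I-LSR. If $U$ is a single item and the comparisons are pairwise, it is the update of Newman (2023). A multiway version of that update was proposed by Yeung et al. (2025).

**Theorem 6.** *Equation (4) has a positive solution, which determines $\beta'$ uniquely. Let $U_0,U_1,\dots$ be any nonempty sets such that each item belongs to infinitely many of them. Then the clamped iterates converge to $\hat\beta$ from every starting point.*

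## 7. Comparison with the MM Algorithm

We compare asymptotic convergence factors on three designs of pairwise comparisons.

### 7.1 Cycle

Let $n\ge3$, and let item $i$ beat item $i+1$ once, with indices modulo $n$. Then $\hat\beta=0$. I-LSR becomes the linear map $\gamma'_{i+1}=(\gamma_i+\gamma_{i+1})/2$ on $\gamma=e^\beta$, so $\rho=\cos(\pi/n)$. The matrix $W^{-1}H$ is one quarter of the Laplacian of the cycle, so $\lambda=\sin^2(\pi/n)$. The bound in Theorem 4 is attained.

### 7.2 Path

For $1\le i<n$, let items $i$ and $i+1$ beat each other once. Theorem 5(a) applies with $\varepsilon=0$, so one iteration is exact. Here $W^{-1}H=(I-R)/2$, where $R$ is the simple random walk on the path. Hence $\lambda=\sin^2(\pi/(2n-2))$.

### 7.3 Sparse Random Comparisons

When each pair meets at most once, the assumption of Theorem 5(a) fails. The spectral algorithms still have the smaller convergence factor once the average degree is a large multiple of $\ln n$.

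**Theorem 7.** *For each $\kappa$ there are constants $C,C'$ with the following property. Compare each pair once with probability $d/n$, independently, where $C\ln n\le d\le n$. Draw the outcomes independently from a Bradley–Terry model with $\|b\|\le\kappa$. Then, with probability tending to one as $n\to\infty$,*
$$\rho\le C'\sqrt{\frac{\ln n}{d}},\qquad1-\lambda\ge\frac13.$$

| Design | I-LSR and I-EMUS | MM |
|---|---|---|
| Cycle | $\cos(\pi/n)$ | $\cos^2(\pi/n)$ |
| Path | $0$ | $\cos^2(\pi/(2n-2))$ |
| Sparse random | $O(\sqrt{\ln n/d})$ | at least $1/3$ |

## 8. Conclusion and Future Work

An iteration of I-LSR or I-EMUS combines a table from the data with a table from the model by pseudo-Gibbs sampling. Stationarity makes the likelihood gain a Kullback–Leibler divergence. As a result, both algorithms converge globally without damping or line search, and their asymptotic factor is at most the square root of that of MM.

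Our bounds count iterations. A spectral iteration requires a linear solve and costs more than an MM iteration, so a comparison of running times must also account for the solver. Another remaining question is whether the factor in Theorem 7, which is asymptotic in $t$, already holds from the first iteration.

## Appendix

### Proof of Theorem 1

By definition $\pi_2(S)=\pi_1(S)$, and by stationarity $\pi_2(Y)=\pi(Y)$. Therefore
$$\pi_1(Y|S)\,\pi_2(S|Y)=\frac{\pi(Y)\eta(S|Y)}{\pi_1(S)}\cdot\frac{\pi_1(S)\theta(Y|S)}{\pi(Y)},$$
which is Eq. (2). The chain rule gives $KL(p\|E(\theta))=\langle\ln(p(Y|S)/\theta(Y|S))\rangle_p$, and likewise for the other three tables. Taking logarithms in Eq. (2) and averaging over $p$ proves the second statement. ∎

### Proof of Theorem 2

Irreducibility gives $\pi(Y)>0$. Every context has positive probability under some $\eta(\cdot|i)$, so $\pi_1(S)>0$, and Theorem 1 applies. By Eq. (3),
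$$L(\beta')-L(\beta)=\langle\ln(\tilde p/\nu)\rangle_{\tilde p}.$$
It remains to identify $\nu$.

*I-LSR.* We have $\pi_1(s,i)=p_\beta(s,i)\pi_i/m_i$, so $\pi_1(Y|S)=p_{\beta'}(Y|S)$. Equation (2) becomes
$$p_{\beta'}(i|s)\,\pi_2(s|i)=\tilde p(i|s)\,p_\beta(s|i)=\frac{\tilde p(s,i)\,p_\beta(i|s)}{m_i}.$$
Hence $\nu(s,i)=m_i\pi_2(s|i)$. This is a probability distribution with the same support as $\tilde p$, and its label marginal is $m(\beta)$. Marginalizing gives $KL(\tilde p\|\nu)\ge KL(w\|m(\beta))$.

*I-EMUS.* Define the probability distribution $\mu(s,i)=w_i\pi_2(s|i)$. For fixed $s$, it is proportional to $p_\beta(i|s)w_i/\pi_i$. Thus $\mu(Y|S)=p_{\beta'}(Y|S)$. Multiplying Eq. (2) by $w_i$ gives
$$\pi_1(i|s)\,\mu(s)\,p_{\beta'}(i|s)=p_\beta(i|s)\,\tilde p(s,i).$$
Hence $\nu(s,i)=\mu(s)\pi_1(i|s)$, again a probability distribution with the same support as $\tilde p$. The kernel $p_{\beta'}(Y|S)$ sends $\tilde p(S)$ to $m(\beta')$ and $\mu(S)$ to $w$. By data processing,
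$$KL(\tilde p\|\nu)\ge KL(\tilde p(S)\|\mu(S))\ge KL(m(\beta')\|w).\qquad∎$$

### Proof of Theorem 3

Fix $\beta$. Write $\delta=\beta-\hat\beta$, normalized by $\langle\delta\rangle_w=0$, and put $D=\|\delta\|$ and $G=G(\beta)$. Then $|\delta_i|\le D$ for all $i$.

*Step 1: the gap controls the distance.* For $0\le\tau\le1$, we have $p_{\hat\beta+\tau\delta}(i|s)\ge e^{-\tau D}p_{\hat\beta}(i|s)$. Since $\mathrm{Var}_p(\delta)=\min_c\langle(\delta-c)^2\rangle_p$, it follows that
$$\frac{d^2}{d\tau^2}G(\hat\beta+\tau\delta)\ge e^{-\tau D}\delta^\top H\delta\ge(1-\tau)^D\lambda\,\mathrm{Var}_w(\delta).$$
Both $G$ and its gradient vanish at $\hat\beta$. Integrating against $1-\tau$, and using $\mathrm{Var}_w(\delta)\ge w_{\min}D^2/2$, we get
$$G\ge\frac{\lambda\,\mathrm{Var}_w(\delta)}{2+D}\ge\frac{\lambda w_{\min}D^2}{2(2+D)}.\tag{5}$$
If $D\ge2$, the right side is at least $\lambda w_{\min}D/4$. In all cases, therefore,
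$$D\le2+\frac{4G}{\lambda w_{\min}}.\tag{6}$$

*Step 2: the residual controls the gap.* Let $h^2=h^2(\beta)=\sum_i(\sqrt{m_i}-\sqrt{w_i})^2$. We have
$$m_i-w_i=2\sqrt{w_i}\,(\sqrt{m_i}-\sqrt{w_i})+(\sqrt{m_i}-\sqrt{w_i})^2.$$
Convexity, the Cauchy–Schwarz inequality and Eq. (5) give
$$G\le(m-w)\cdot\delta\le2h\sqrt{\frac{(2+D)G}{\lambda}}+Dh^2\le\frac G2+\frac{2(2+D)}{\lambda}h^2+Dh^2.$$
Since $\lambda\le1$, this yields $G\le(8+6D)h^2/\lambda$. By Eq. (6),
$$h^2(\beta)\ge\frac{\lambda\,G(\beta)}{20+24\,G(\beta)/(\lambda w_{\min})}.\tag{7}$$

*Step 3: contraction.* Both $KL(w\|m)$ and $KL(m\|w)$ are at least $h^2$. By Theorem 2, $G_t$ is nonincreasing, so $\alpha_t$ is nondecreasing.

For I-LSR, Theorem 2 and Eq. (7) at $\beta^t$ give $G_t-G_{t+1}\ge\alpha_tG_t$. For I-EMUS, Theorem 2 and Eq. (7) at $\beta^{t+1}$ give $G_t-G_{t+1}\ge\alpha_{t+1}G_{t+1}$. In both cases $G_t-G_{t+1}\ge\alpha_tG_{t+1}$, which is the claimed inequality. Thus $G_t\to0$, and Eq. (5) gives $\beta^t\to\hat\beta$.

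*Step 4: the number of iterations.* Since $\alpha_t\le1/20$, we have $G_t-G_{t+1}\ge\frac{20}{21}\alpha_tG_t$. While $G_t\ge\lambda w_{\min}$, this decrease is at least $\lambda^2w_{\min}/47$. Afterwards $G_t<1$ and $\alpha_t\ge\lambda/44$, so $G_{t+1}\le(1-\lambda/47)G_t$. Adding the lengths of the two phases proves the last statement. ∎

### Proof of Theorem 4

The stationary distribution of an irreducible chain depends smoothly on its rates, so $\Phi$ is smooth. Let $F$ be as in Section 6, and put $M=W-F(\hat\beta)$. This matrix is irreducible, with nonpositive off-diagonal entries and zero row and column sums. Thus $M$ and $M^\top$ are isomorphisms from $\mathbb R^n/\mathbb R\mathbf1$ onto $\mathbf1^\perp$.

For I-LSR, $r=e^{\beta'-\beta}=\pi/m$ satisfies $(\mathrm{diag}(m)-F)r=0$. Equivalently,
$$(\mathrm{diag}(m)-F)(r-\mathbf1)=w-m.$$
For I-EMUS, $r=e^{\beta-\beta'}=\pi/w$ satisfies $(W-F^\top)r=0$. Equivalently,
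$$(W-F^\top)(\mathbf1-r)=w-m.$$
At $\beta=\hat\beta+\delta$ we have $w-m=-H\delta+O(\|\delta\|^2)$. The two Jacobians are therefore
$$J_1=I-M^{-1}H,\qquad J_2=I-(M^\top)^{-1}H.$$
Since $HJ_2=(HJ_1)^\top$, they are adjoint for the inner product $u^\top Hv$. Hence they have the same spectral radius.

Now expand the I-LSR inequality $G(\beta')\le G(\beta)-KL(w\|m(\beta))$ to second order in $\delta$:
$$(J_1\delta)^\top H(J_1\delta)\le\delta^\top H\delta-\delta^\top HW^{-1}H\delta\le(1-\lambda)\,\delta^\top H\delta.$$
The last step holds because every nonzero eigenvalue of $W^{-1/2}HW^{-1/2}$ is at least $\lambda$. Thus $\rho\le\sqrt{1-\lambda}$.

For every $\rho'>\rho$, the map $\Phi$ is $\rho'$-Lipschitz near $\hat\beta$ in a suitable norm. The iterates converge to $\hat\beta$ by Theorem 3, which gives the bound on the limit superior. ∎

### Proof of Theorem 5

Write $\mathrm{osc}$ for maximum minus minimum. For two distributions $\mu,\mu'$ with the same finite support,
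$$|\langle f\rangle_\mu-\langle f\rangle_{\mu'}|\le\tfrac14\,\mathrm{osc}(f)\,\mathrm{osc}\big(\ln(\mu/\mu')\big).\tag{8}$$
Indeed, along the e-geodesic $\mu_\tau\propto\mu^\tau(\mu')^{1-\tau}$, the derivative of $\langle f\rangle_{\mu_\tau}$ is the covariance of $f$ and $\ln(\mu/\mu')$. Each standard deviation is at most half the corresponding oscillation.

**Claim.** Suppose that $q_{ij}>0$ if and only if $q_{ji}>0$, and for these pairs put $\xi_{ij}=\ln(q_{ji}/q_{ij})$. Suppose that on a convex set $\Omega$, for all directions $u$,
$$|\xi_{ij}(\beta)-(b_i-b_j)|\le\varepsilon,\qquad|\partial_u\xi_{ij}(\beta)|\le\varepsilon\|u\|.\tag{9}$$
Then $\|\Phi(\beta)-b\|\le n\varepsilon$ on $\Omega$, and $\Phi$ is $2n^2\varepsilon$-Lipschitz on $\Omega$.

*Proof of the claim.* Consider I-LSR first. For a spanning tree $T$ of the undirected graph, let $V_i(T)$ be the product of the rates on its edges when they are directed toward $i$. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary probability of $i$ is proportional to $\sum_TV_i(T)$. Thus
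$$\Phi_i-\Phi_k=\ln\sum_TV_i(T)-\ln\sum_TV_k(T).$$
The quantity $g(T)=\ln(V_i(T)/V_k(T))$ is a sum of at most $n-1$ terms $\xi$ along the path from $k$ to $i$. By Eq. (9),
$$|g(T)-(b_i-b_k)|\le(n-1)\varepsilon,\qquad|\partial_ug(T)|\le(n-1)\varepsilon\|u\|.$$
The first inequality gives $\|\Phi(\beta)-b\|\le n\varepsilon$.

Let $\mu_i(T)\propto V_i(T)$ and $f(T)=\partial_u\ln V_k(T)$. Then
$$\partial_u(\Phi_i-\Phi_k)=\langle\partial_ug\rangle_{\mu_i}+\langle f\rangle_{\mu_i}-\langle f\rangle_{\mu_k}.$$
Each $\partial_u\ln q_{jl}$ is an average of the numbers $-\langle u\rangle_{p_\beta(\cdot|s)}$, so it lies in $[-\max u,-\min u]$. Hence $\mathrm{osc}(f)\le(n-1)\|u\|$. Also $\mathrm{osc}(\ln(\mu_i/\mu_k))=\mathrm{osc}(g)\le2(n-1)\varepsilon$.

For I-EMUS, the vector $e^{-\Phi(\beta)}$ is stationary for the rates $q^*_{ij}=e^{\beta_i+\beta_j}q_{ji}$. This follows from $K_{ij}=e^{\beta_j}q_{ji}/w_i$ and $\sum_jq^*_{ij}=e^{\beta_i}w_i$. The same argument applies with $\Phi,b,\xi$ replaced by their negatives. The derivatives $\partial_u\ln q^*_{jl}$ now lie in a common interval of length $3\|u\|$, so $\mathrm{osc}(f)\le3(n-1)\|u\|$.

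In both cases, Eq. (8) gives
$$|\partial_u(\Phi_i-\Phi_k)|\le\Big((n-1)+\tfrac32(n-1)^2\Big)\varepsilon\|u\|\le2n^2\varepsilon\|u\|.$$
Integrating along segments in $\Omega$ proves the claim.

*Part (a).* The same contexts contribute to $q_{ji}$ and $q_{ij}$. For each of them, the log-ratio of the two contributions is
$$\ln\frac{\tilde p(s,i)\,a(s,j)}{\tilde p(s,j)\,a(s,i)},$$
which is within $\varepsilon$ of $b_i-b_j$. This gives the first inequality in Eq. (9).

Next, $\partial_u\xi_{ij}$ is a difference of two averages of $-\langle u\rangle_{p_\beta(\cdot|s)}$ over $s$. The log-ratio of their weights has oscillation at most $2\varepsilon$, so Eq. (8) gives the second inequality in Eq. (9).

The claim therefore holds with $\Omega=\mathbb R^n$. Both $\beta^1$ and $\hat\beta=\Phi(\hat\beta)$ lie within $n\varepsilon$ of $b$. Applying the Lipschitz bound $t-1$ times proves (a).

*Part (b).* Let $\Omega=\{\beta:\|\beta-b\|\le1+\|\beta^0-b\|\}$. The functions $\xi_{ij}$ are unchanged by adding a constant to $\beta$, so we may work on a closed Euclidean ball containing a representative of every point of $\Omega$. We have
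$$q_{ji}(\beta)=\frac1N\sum_{k=1}^N1(Y_k=i)\,e^{-\beta_j}p_\beta(j|S_k).$$
Its mean $\bar q_{ji}$ satisfies
$$e^{b_j}\bar q_{ji}(\beta)=\left\langle\frac{e^{b_i+b_j}a(S,i)a(S,j)}{Z_S(b)Z_S(\beta)}\right\rangle_P,$$
which is symmetric in $i,j$. For a pair outside the graph in the statement, both rates vanish almost surely. For a pair in that graph, both means are bounded away from zero on the ball, and $\ln(\bar q_{ji}/\bar q_{ij})=b_i-b_j$ identically.

Every derivative of the summands is bounded on the ball, uniformly in the observation. By independence, the expected squared Sobolev norm of $q_{ji}-\bar q_{ji}$, of any fixed order, is $O(1/N)$. Sobolev embedding with order greater than $n/2+1$ shows that its $C^1$ norm is $O_P(N^{-1/2})$.

Consequently, with probability tending to one, the empirical graph is strongly connected and Eq. (9) holds on $\Omega$ with a random $\varepsilon=O_P(N^{-1/2})$. When $n\varepsilon\le1$, the claim shows that $\Phi$ maps $\Omega$ into itself. Then $\hat\beta\in\Omega$ by Theorem 3. The last step of part (a) now gives $\|\beta^t-\hat\beta\|\le2n\varepsilon(2n^2\varepsilon)^{t-1}$. ∎

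### Proof of Theorem 6

If $U$ contains every item, Eq. (4) is the stationarity equation of I-LSR. Otherwise, put $x_i=m_ir_i$, and let $Q_{ji}=F_{ij}/m_j$, an irreducible stochastic matrix. Equation (4) reads
$$x_U(I-Q_{UU})=m_{U^c}Q_{U^cU}.$$
By irreducibility, $\sum_kQ_{UU}^k$ converges, and the resulting unique solution is positive.

Define $\nu$ by Eq. (3). Then $\nu(Y=i)=(Fr)_i/r_i$, which equals $m_i$ for $i\in U$. Since $F$ has column sums $m$,
$$\sum_{i\notin U}\nu(Y=i)=\sum_jm_jr_j-\sum_{i\in U}m_ir_i=\sum_{i\notin U}m_i.$$
Thus $\nu$ is a probability distribution. Pinsker's inequality gives
$$L(\beta')-L(\beta)=KL(\tilde p\|\nu)\ge2\max_{i\in U}(w_i-m_i(\beta))^2.\tag{10}$$

It follows that $G_t$ is nonincreasing, and by Eq. (6) the iterates lie in a compact set. Let $\beta^{t_k}\to\beta^*$, and put $I=\{i:m_i(\beta^*)=w_i\}$. Suppose that $I$ omits some item.

Let $\tau_k$ be the first time $t\ge t_k$ with $U_t\not\subseteq I$. It is finite by the assumption on the sets. After passing to a subsequence, $\beta^{\tau_k}\to\beta^{**}$, and one item $i\notin I$ belongs to every $U_{\tau_k}$.

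Between times $t_k$ and $\tau_k$, only coordinates in $I$ change. Hence $\beta^{**}-\beta^*$ is supported on $I$, modulo constants, and is orthogonal to $\nabla G(\beta^*)=m(\beta^*)-w$. Also $G(\beta^{**})\le G(\beta^*)$. Strict convexity of $G$ modulo constants forces $\beta^{**}=\beta^*$.

The likelihood gains tend to zero, so Eq. (10) at the times $\tau_k$ gives $m_i(\beta^*)=w_i$. This contradicts $i\notin I$. Every limit point therefore satisfies $m=w$ and equals $\hat\beta$. ∎

### Proof of Theorem 7

Constants in this proof may depend on $\kappa$. For sufficiently large $C$, the following facts hold with probability tending to one.

1. All degrees are at most $2d$, the number $N$ of comparisons is at least $nd/4$, and the second smallest eigenvalue of the graph Laplacian is at least $d/2$. These follow from the scalar and matrix Chernoff bounds (Tropp, 2012).
2. The maximum likelihood estimate exists and satisfies $\|\hat\beta-b\|=O(\sqrt{\ln n/d})$. This is the entrywise error bound of Chen, Gao and Zhang (2022), with one comparison per edge.

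On a connected comparison graph, existence of the estimate implies the strong connectivity assumed in Section 2 (Ford, 1957).

Let $A_{ij}$ indicate that $i$ and $j$ were compared, let $y_{ij}$ indicate that $i$ won, and put $p_{ij}(\beta)=e^{\beta_i}/(e^{\beta_i}+e^{\beta_j})$. With $M$ as in the proof of Theorem 4, for $i\ne j$,
$$NM_{ij}=-A_{ij}y_{ij}p_{ji}(\hat\beta),\qquad NH_{ij}=-A_{ij}p_{ij}(\hat\beta)p_{ji}(\hat\beta).$$
Both matrices have zero row sums. Thus $N(M-H)=B(\hat\beta)$, where
$$B(\beta)=\sum_{i\ne j}A_{ij}\big(y_{ij}-p_{ij}(\beta)\big)p_{ji}(\beta)\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top.$$

Grouped by unordered pairs, $B(b)$ is a sum of independent centered matrices of bounded norm. Each is supported on a $2\times2$ block and is nonzero with probability at most $d/n$. Both matrix variances of the sum are therefore $O(d)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|B(b)\|_{\rm op}=O(\sqrt{d\ln n})$ with probability tending to one.

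By facts 1 and 2, every absolute row sum and column sum of $B(\hat\beta)-B(b)$ is $O(\sqrt{d\ln n})$. Hence $\|N(M-H)\|_{\rm op}=O(\sqrt{d\ln n})$.

The same two facts give $NH\succeq cd\,I$ on $\mathbf1^\perp$ for some $c>0$. Both $M$ and $H$ preserve this subspace. For large $C$, the smallest singular value of $NM$ on it is therefore at least $cd/2$. Since $J_1=M^{-1}(M-H)$, we conclude that $\rho=O(\sqrt{\ln n/d})$.

Finally, let $i$ maximize $\hat\beta_i$. Then $p_{ji}(\hat\beta)\le1/2$ for every $j$, so $H_{ii}\le m_i(\hat\beta)/2=w_i/2$. Also $w_i\le2d/N\le8/n$. Taking $u=\mathbf e_i$ in the definition of $\lambda$ gives $\lambda\le1/(2(1-w_i))\le2/3$ for large $n$. ∎

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
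- P. Chen, C. Gao and A. Y. Zhang. Partial recovery for top-k ranking: optimality of MLE and suboptimality of the spectral method. *Annals of Statistics*, 2022.
- L. Chizat, A. Delalande and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
- J. Fan, Z. Lou, W. Wang and M. Yu. Spectral ranking inferences based on general multiway comparisons. Preprint, 2023.
- L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 1957.
- C. J. Geyer. Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical report, University of Minnesota, 1994.
- D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*, 2000.
- D. R. Hunter. MM algorithms for generalized Bradley–Terry models. *Annals of Statistics*, 2004.
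- K.-L. Kuo and Y. J. Wang. Pseudo-Gibbs sampler for discrete conditional distributions. *Annals of the Institute of Statistical Mathematics*, 2019.
- L. Maystre and M. Grossglauser. Fast and accurate inference of Plackett–Luce models. *NeurIPS*, 2015.
- X.-L. Meng and W. H. Wong. Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statistica Sinica*, 1996.
- S. Negahban, S. Oh and D. Shah. Rank Centrality: ranking from pairwise comparisons. *Operations Research*, 2017.
- M. E. J. Newman. Efficient computation of rankings from pairwise comparisons. *JMLR*, 2023.
- Z. Qu, A. Galichon, W. Gao and J. Ugander. On Sinkhorn's algorithm and choice modeling. Preprint, 2023.
- M. R. Shirts and J. D. Chodera. Statistically optimal analysis of samples from multiple equilibrium states. *Journal of Chemical Physics*, 2008.
- K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.
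- E. H. Thiede, B. Van Koten, J. Weare and A. R. Dinner. Eigenvector method for umbrella sampling enables error analysis. *Journal of Chemical Physics*, 2016.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Vardi. Empirical distributions in selection bias models. *Annals of Statistics*, 1985.
- M. Vojnovic, S.-Y. Yun and K. Zhou. Convergence rates of gradient descent and MM algorithms for Bradley–Terry models. *AISTATS*, 2020.
- J. Yeung, D. Kaiser and F. Radicchi. Efficient inference of rankings from multi-body comparisons. Preprint, 2025.
- E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 1929.
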